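\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\IC}{\mathsf{IC}}
\newcommand{\lcp}{\mathrm{lcp}}

\title{Exactly How Much Information Threshold Learners Use}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bassily, Moran, Nachum, Shafer and Yehudayoff proved that a proper and consistent learner for thresholds on $N$ points reveals $\Omega(\log\log N/m^2)$ bits about a sample of size $m$. They asked what happens when the learner is not consistent or not proper.

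We determine the optimal amount of information, including its leading constant, and we relax both assumptions. If $t$ training mistakes are allowed, then for every $m\ge 2t+2$ the optimum for proper learners is asymptotically $\binom{2t+2}{t+1}4^{-(t+1)}$ times the $(2t+2)$-fold iterated logarithm of $N$. In the original setting this is $\frac12\log\log N$. Improper learners whose outputs lie in a class of VC dimension $o(\log\log N)$ do no better. For consistent learners we obtain the whole trade-off: with outputs of VC dimension $v\le\log\log N$, the optimum is $\frac12(\log\log N-v)$ up to $o(\log\log N)$.
\end{abstract}

\section{Introduction}

One way to certify that a learner $\cA$ does not overfit is to bound
\[
I(S;\cA(S)),
\]
the mutual information between its sample and its output. \citet{BMNSY} proved a generalization bound in terms of this quantity, and showed that the bound is sharp. They also proved that the quantity cannot always be kept small. Every proper and consistent learner for thresholds on $N$ points has a realizable distribution on which
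\begin{equation}\label{eq:old}
I(S;\cA(S))=\Omega\left(\frac{\log\log N}{m^2}\right),
\end{equation}
where $m$ is the sample size. They gave a learner that uses $\log\log N+O(1)$ bits, and left open the case of learners that are not consistent or not proper. \citet{NSY} later removed the factor $1/m^2$, and asked how far the two assumptions can be weakened.

This paper replaces \eqref{eq:old} by an asymptotic equality, and measures what is gained by weakening each assumption.

\subsection{Results}

Write $\log^{(k)}$ for the $k$-fold iterated binary logarithm, and let
\[
c_t=\binom{2t+2}{t+1}4^{-(t+1)} .
\]
Thus $c_0=\frac12$, $c_1=\frac38$ and $c_2=\frac5{16}$. A learner is \emph{$t$-consistent} if it never mislabels more than $t$ examples of a realizable sample. Throughout, $t$ is fixed and $N$ is large. All bounds for thresholds are uniform in the sample size $m\ge 2t+2$. (For smaller $m$, predicting the majority label is $t$-consistent and uses one bit.)

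\paragraph{The exact cost of consistency.}
The least information with which thresholds can be learned properly and consistently is
\[
\left(\tfrac12+o(1)\right)\log\log N .
\]
Both directions are new. The previous lower bound had a small constant, and the previous upper bound was larger by a factor of two.

\paragraph{Each mistake is worth two logarithms.}
More generally, the least information used by a proper $t$-consistent learner is
\[
(c_t+o(1))\log^{(2t+2)}N .
\]
The lower bound (Theorem~\ref{thm:lower}) holds for randomized learners, and the upper bound (Theorem~\ref{thm:upper}) is attained by a deterministic one. For example, allowing a single mistake reduces the cost to $\frac38\log\log\log\log N$.

\paragraph{Each unit of VC dimension is worth half a bit.}
Theorem~\ref{thm:lower} does not assume properness. It shows that a $t$-consistent learner whose outputs lie in any class of VC dimension $v$ must use
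\[
(c_t-o(1))\log^{(2t)}(\log\log N-v)
\]
bits. For consistent learners, Theorem~\ref{thm:tradeoff} matches the dependence on $v$. For $1\le v\le\log\log N$, the optimum is
\[
\tfrac12(\log\log N-v)+o(\log\log N).
\]

\paragraph{A lower bound for every class.}
The bound \eqref{eq:old} does not pass to classes that contain thresholds, because a proper learner for a larger class may output hypotheses that are not thresholds. Corollary~\ref{cor:all} removes this obstacle. Every class that contains the thresholds on $N$ points has information complexity at least $(\frac18-o(1))\log\log N$, whatever its VC dimension.

\subsection{Related Work}

\paragraph{Information complexity.}
The closest works are \citet{BMNSY} and \citet{NSY}. From the first we take Lemma~\ref{lem:kl} and the device of padding a sample with a heavy dummy example. From the second we take the observation that a learner may be assumed to ignore the order of its examples. \citet{NSY} also point out that consistency alone gives no lower bound that grows with $N$, since one can label the sample correctly and all other points at random. Some restriction on the outputs is therefore needed in Theorem~\ref{thm:lower}.

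\paragraph{Ramsey arguments.}
Building on the privacy lower bound of \citet{ALMM}, \citet{LM} showed that every accurate learner for thresholds uses unbounded information as $N\to\infty$. Their theorem places no restriction on the outputs, so it is not implied by ours. It loses a logarithm for each example: the bound is roughly $\log^{(m+1)}N$. In our bound the number of logarithms does not depend on $m$, and is exact. Our proof uses the step-by-step selection of \citet{ER}, with the packing theorem of \citet{Haussler} controlling the loss at each step.

\paragraph{Private interior points.}
\citet{BNSV} reduced the learning of thresholds to finding a point between the smallest and the largest of several inputs. Their privacy lower bound gains one input per exponentiation of the domain. \citet{KLMNS} find interior points by replacing each input with the depth at which it leaves a path in a binary tree, and then recursing. The same encoding underlies the stepping-up lemma \citep{EHR}. Our candidate cuts (Section~\ref{sec:cuts}) are a deterministic version of this recursion that spends exactly one input per level. Recently, \citet{YDL} showed that a combinatorial growth measure for private learning of thresholds is governed by $\log^{(j)}N$ at radii of order $1/j$. This determines the number of logarithms for their measure up to a constant factor.

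\paragraph{Other settings.}
\citet{PNG} proved that classes of finite Littlestone dimension can be PAC learned with finite information. Conditional mutual information behaves differently from the quantity studied here: it is $O(1)$ for a proper and consistent learner of thresholds \citep{SZ}.

\section{Preliminaries}

\subsection{Learning}

Let $[r]=\{1,\dots,r\}$ and $\cX_N=\{0,\dots,N-1\}$. For a \emph{cut} $c\in\{0,\dots,N\}$ let $f_c(x)=1[x\ge c]$, and let $\cT_N$ be the class of these functions on $\cX_N$.\footnote{\citet{BMNSY} omit the all-zero function. This does not affect any of the asymptotic statements.} Examples with label $0$ are \emph{negative} and those with label $1$ are \emph{positive}. A sample or a distribution is \emph{realizable} if one member of the class labels all of its examples correctly. A \emph{learner} with sample size $m$ is a randomized map from realizable samples of size $m$ to Boolean functions on the domain. Its \emph{range} is the set of functions it may output. It is \emph{proper} if its range is contained in the class.

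\begin{definition}[$t$-consistent learner]
A learner is $t$-consistent if, on every realizable sample, its output mislabels at most $t$ examples, counted with multiplicity. It is \emph{consistent} if this holds with $t=0$.
\end{definition}

\begin{definition}[Information cost]
The information cost of $\cA$ is $\IC(\cA)=\sup_{\cD} I(S;\cA(S))$, where $S\sim\cD^m$ and $\cD$ ranges over realizable distributions.
\end{definition}

In the terminology of \citet{BMNSY}, $\cA$ is a $d$-bit information learner exactly when $\IC(\cA)\le d$. Logarithms are binary, and $\log^{(0)}x=x$. We reserve the letter $k$ for
\[
k=2t+2 .
\]

\subsection{Information Theoretic Tools}

If $E$ is an event determined by $S$, the chain rule gives
\begin{equation}\label{eq:event}
I(S;h)\ge\Pr[E]\cdot I(S;h\mid E),
\end{equation}
where the last term is computed under the distribution conditioned on $E$.

\begin{lemma}[\citealp{BMNSY}, Section 4.1]\label{lem:kl}
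For distributions $P,Q$ on a finite set and an event $E$ with $Q(E)\le\alpha<1$,
\[
P(E)\le\frac{\KL(P\|Q)+1}{\log(1/\alpha)} .
\]
\end{lemma}

Apply this to a joint distribution and the product of its marginals. It follows that if $U$ takes no value with probability more than $\alpha$, then for every function $\phi$,
\begin{equation}\label{eq:fano}
I(U;h)\ge\Pr[\phi(h)=U]\cdot\log(1/\alpha)-1 .
\end{equation}

\begin{lemma}[Redundancy equals capacity; \citealp{CT}, Theorem 13.1.1]\label{lem:cap}
Let $B$ be a randomized map between finite sets such that $I(Y;B(Y))\le K$ for every random input $Y$. Then there is a distribution $Q$ with $\KL(B(y)\|Q)\le K$ for every input $y$.
\end{lemma}

\subsection{Packing}

\begin{lemma}\label{lem:pack}
Let $X$ be finite, let $\cG\subseteq\{0,1\}^X$ have VC dimension at most $v$, let $Q$ be a distribution on $\cG$, and let $0<\rho\le1$. Then $X$ can be partitioned into at most $(64/\rho)^{2^{v+1}}$ parts so that $\Pr_{h\sim Q}[h(x)\ne h(y)]\le\rho$ whenever $x$ and $y$ are in the same part.
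\end{lemma}

\begin{proof}
The functions $h\mapsto h(x)$, for $x\in X$, form a class of VC dimension at most $D=2^{v+1}$ \citep{Assouad}. By \citet{Haussler}, a subset of such a class that is $\epsilon$-separated in $L_1(Q)$ has at most $e(D+1)(2e/\epsilon)^D$ elements. For $\epsilon=\rho/2$ this is at most $(64/\rho)^D$. Take a maximal separated subset, and assign every point to its nearest member.
\end{proof}

\section{A Lower Bound for Almost Consistent Learners}

\begin{theorem}\label{thm:lower}
Fix $t\ge0$. Let $\cA$ be a $t$-consistent learner for $\cT_N$, with sample size $m\ge2t+2$, whose range has VC dimension at most $v$. Then
\[
\IC(\cA)\ge(c_t-o(1))\log^{(2t)}(\log\log N-v).
\]
The term $o(1)$ tends to zero as $\log\log N-v\to\infty$, uniformly in $m$ and $\cA$.
\end{theorem}

The hard distribution is supported on a sequence of pairs of points, each pair lying between the points of the previous one. We choose the sequence so that the output of $\cA$ identifies the pair to which one particular example belongs.

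\begin{definition}[Nest]
A \emph{nest} of length $r$ in an ordered set $X$ is a sequence
\[
a_1<\dots<a_r<b_r<\dots<b_1 .
\]
The points $a_i$ and $b_i$ have \emph{level} $i$. For $h\in\{0,1\}^X$, let $W(h)$ be the least $w\in\{0,\dots,r\}$ such that $h$ is constant on the points of level greater than $w$.
\end{definition}

\subsection{Warm Up}

We sketch the case $t=0$, $m=2$. The sketch is only for orientation, and is not used later.

Fix a negative example $(a,0)$, and let the positive example $(y,1)$ vary. If $\cA$ uses little information, then by Lemma~\ref{lem:cap} all the resulting output distributions have small divergence from a single distribution $Q_a$. By Lemma~\ref{lem:pack}, there is a large set of points, any two of which are almost never separated by a hypothesis drawn from $Q_a$. Do this for the smallest point $a_1$, and symmetrically for the largest point $b_1$. Then pass to the large set and repeat. The result is a nest with $\log r\approx\log\log N-v$.

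Now draw two examples uniformly from the pairs $(a_i,0),(b_i,1)$, and say their levels are $i<j$. With high probability the output $h$ is constant on the levels greater than $i$. With probability $\frac12$ the two labels differ, and then consistency forces $W(h)=i$. In that case $h$ reveals about $\log r$ bits.

For general $t$ we repeat the selection $k-1$ times, and the output reveals the $k$-th largest level in the sample. The constant $c_t$ is the probability that the $k$ examples of largest level include $t+1$ of each label.

\subsection{A Framework for Selecting Nests}

Let $X$ be a finite ordered set. A \emph{channel} of arity $s$ on $X$ is a randomized map $B:X^s\to\{0,1\}^X$ together with a \emph{side vector} $\sigma\in\{0,1\}^s$. Given a nest of length $r$ and a tuple $\mathbf i=(i_1,\dots,i_s)\in[r]^s$, write
\[
B[\mathbf i]=B(x_1,\dots,x_s),\qquad\text{where } x_l=\begin{cases}a_{i_l}&\sigma_l=0,\\ b_{i_l}&\sigma_l=1.\end{cases}
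\]
The tuple is \emph{increasing} if $i_1<\dots<i_s$.

\begin{definition}
A channel $B$ is \emph{$K$-bounded} if, whenever all inputs but one are fixed, there is a distribution $Q$ with $\KL(B(x)\|Q)\le K$ for every value of the remaining input. It is \emph{$(q,\delta)$-splitting} if $s\ge q$ and, for every nest and every increasing $\mathbf i$,
\[
\Pr\big[W(B[\mathbf i])\ge i_{s-q+1}\big]\ge1-\delta .
\]
For $K\ge1$, an \emph{$(M,K,v)$-family} is a list of at most $2^{M+1}$ $K$-bounded channels on $X$, with arities between $2$ and $M$, whose outputs all lie in one class $\cG$ of VC dimension at most $v$. For such a family we write
\[
\Lambda=\log\log|X|-v .
\]
\end{definition}

The first lemma performs one round of selection.

\begin{lemma}\label{lem:nest}
For every $M\ge2$ and $\eta\in(0,1)$ there is $C$ such that the following holds for every $(M,K,v)$-family and every $r\ge2$.
\begin{enumerate}
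\item[(a)] If $2^\Lambda\ge Cr(K+\log r)$, there is a nest of length $r$ such that, for every channel $B$ in the family and every increasing $\mathbf i$,
\[
\Pr\big[W(B[\mathbf i])>i_{s-1}\big]\le\eta .
\]
\item[(b)] If $2^\Lambda\ge CKr^{M+1}$, there is such a nest with a further property. Whenever two increasing tuples $\mathbf i,\mathbf i'$ differ only in their last entry, the laws of $W(B[\mathbf i])$ and $W(B[\mathbf i'])$ are within $3\eta$ in total variation.
\end{enumerate}
\end{lemma}

\begin{proof}
Implicit constants depend only on $M$ and $\eta$. Put
\[
Z=2^{M+1}r^{M-2},\qquad \rho=\frac{2^{-(K+1)/\eta}}{2rZ}.
\]

\emph{Construction.} We build sets $X=X_0\supset X_1\supset\dots\supset X_r$. At stage $j$, let $a_j=\min X_{j-1}$ and $b_j=\max X_{j-1}$.

A \emph{stem} $u$ of stage $j$ consists of a channel $B$ and levels $i_1<\dots<i_{s-1}=j$. There are at most $Z$ stems. A stem fixes the first $s-1$ inputs of $B$. Write $B_u(y)$ for the output when the last input is $y$, and choose $Q_u$ with $\KL(B_u(y)\|Q_u)\le K$ for all $y$. We may take $Q_u$ to be supported on $\cG$, since conditioning on $\cG$ only lowers these divergences. Let $\bar Q_j$ be the average of the $Q_u$, or any distribution on $\cG$ if there are no stems. Partition $X_{j-1}\setminus\{a_j,b_j\}$ by Lemma~\ref{lem:pack}, applied with $\bar Q_j$ and $\rho$.

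For (b) we refine this partition. Let $W_{j,y}(h)$ be the least $w\in\{0,\dots,j\}$ such that $h$ is constant on $\{y\}\cup\{a_i,b_i:w<i\le j\}$. Split the parts so that all points $y$ in a part have the same values
\[
\left\lfloor\frac r\eta\cdot\Pr\big[W_{j,y}(B_u(y))=w\big]\right\rfloor
\]
for all stems $u$ and all $w$. In both cases, let $X_j$ be a largest part.

\emph{The sets stay large.} Let $\Pi$ bound the number of parts at every stage. In (a) we may take $\log\Pi=O(2^v(K+\log r))$. The refinement in (b) adds $Z(r+1)\log(r/\eta+1)=O(r^M)$ to $\log\Pi$. While $|X_{j-1}|\ge4$ we have $|X_j|\ge|X_{j-1}|/(2\Pi)$. So it suffices that $|X|\ge4(2\Pi)^r$. Since $\log|X|=2^v2^\Lambda$, this follows from the hypothesis in each case when $C$ is large.

\emph{Property (a).} Let $\mathbf i$ be increasing, let $j=i_{s-1}$, and let $u$ be the corresponding stem. All points of level greater than $j$ lie in $X_j$. If $W(h)>j$, then $h$ separates one of them from $a_r$. Hence $\bar Q_j(W>j)\le2r\rho$, and
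\[
Q_u(W>j)\le2rZ\rho=2^{-(K+1)/\eta}.
\]
Lemma~\ref{lem:kl} now gives $\Pr[W(B[\mathbf i])>j]\le\eta$.

\emph{Property (b).} Write $B[\mathbf i]=B_u(y)$ and $B[\mathbf i']=B_u(y')$, where $y$ and $y'$ have levels greater than $j$. If $W(h)\le j$, then $W(h)=W_{j,y}(h)=W_{j,y'}(h)$. By (a), the law of $W(B_u(y))$ is therefore within $\eta$ of the law of $W_{j,y}(B_u(y))$, and likewise for $y'$. Since $y,y'\in X_j$, the laws of $W_{j,y}(B_u(y))$ and $W_{j,y'}(B_u(y'))$ are within $\frac12(r+1)\eta/r\le\eta$ of each other.
\end{proof}

Part (b) lets us freeze the last input and repeat the selection. It gives a nest that is polynomially shorter than the one in part (a). We use (a) in the final round, so this loss does not affect the leading constant.

\begin{lemma}\label{lem:decode}
Fix $M\ge q\ge2$, $\eta\in(0,1)$ and $\Gamma\ge1$. Consider an $(M,K,v)$-family of $(q,\delta)$-splitting channels, where $\Lambda$ is sufficiently large and $K\le\Gamma\log^{(q-2)}\Lambda$. There are a nest of length $r$, with
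\[
\log r\ge(1-o(1))\log^{(q-2)}\Lambda,
\]
and a function $\phi$ on $\{0,1\}^X$, such that for every channel $B$ in the family and every increasing $\mathbf i$,
\[
\Pr\big[\phi(B[\mathbf i])=i_{s-q+1}\big]\ge1-\delta-4q\eta .
\]
The required size of $\Lambda$, and the rate at which $o(1)$ vanishes as $\Lambda\to\infty$, depend only on $M,q,\eta,\Gamma$.
\end{lemma}

\begin{proof}
We use induction on $q$. For any nest given by Lemma~\ref{lem:nest} and any increasing $\mathbf i$, the splitting property yields
\begin{equation}\label{eq:sandwich}
\Pr\big[i_{s-q+1}\le W(B[\mathbf i])\le i_{s-1}\big]\ge1-\delta-\eta .
\end{equation}
For $q=2$, part (a) applies with $r=\lfloor2^\Lambda/\Lambda^2\rfloor$, because $K+\log r\le(\Gamma+1)\Lambda$. By \eqref{eq:sandwich} we may take $\phi=W$.

Let $q\ge3$. Part (b) gives a nest of length $R+1=\lfloor2^{\Lambda/(M+2)}\rfloor$, because $CK\le2^{\Lambda/(M+2)}$ for large $\Lambda$. In what follows, $a_i$, $b_i$, $W$ and $B[\cdot]$ refer to this nest. Let $g_w$ be the function $j\mapsto1[j\le w]$ on $[R]$. For each channel $B$ define a channel $B'$ on $[R]$, with arity $s-1$ and all-zero side vector, by
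\[
B'(j_1,\dots,j_{s-1})=g_w,\qquad\text{where } w=W\big(B[j_1,\dots,j_{s-1},R+1]\big).
\]
It is obtained from $B$ by restricting the inputs and applying a fixed function to the output, so it is $K$-bounded. The functions $g_w$ form a class of VC dimension one. Thus the channels $B'$ form an $(M,K,1)$-family.

Each $B'$ is $(q-1,\delta+\eta)$-splitting. To see this, take a nest $(a'_i,b'_i)$ in $[R]$ and levels $i_1<\dots<i_{s-1}$. Put $p=s-q+1$, which also equals $(s-1)-(q-1)+1$. By \eqref{eq:sandwich}, with probability at least $1-\delta-\eta$ the output $g_w$ of $B'(a'_{i_1},\dots,a'_{i_{s-1}})$ satisfies
\[
a'_{i_p}\le w\le a'_{i_{s-1}}<b'_{i_p}.
\]
In that case $g_w$ separates the two points of level $i_p$, as required.

The new family has $\Lambda'=\log\log R-1=\log\Lambda-O(1)$. Hence
\[
\log^{(q-3)}\Lambda'=(1-o(1))\log^{(q-2)}\Lambda ,
\]
and the induction hypothesis applies with $2\Gamma$ in place of $\Gamma$. It gives a nest $(a'_i,b'_i)_{i\le r}$ in $[R]$ of the required length, and a function $\phi'$. Our final nest in $X$ consists of the levels $a'_1<\dots<a'_r$ of the first nest, and we set
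\[
\phi(h)=\phi'(g_{W(h)}).
\]
For increasing $\mathbf i$, the induction hypothesis says that
\[
\phi\big(B[a'_{i_1},\dots,a'_{i_{s-1}},R+1]\big)=i_p
\]
except with probability $\delta+\eta+4(q-1)\eta$. The function $\phi$ depends on $h$ only through $W(h)$. So by part (b), replacing $R+1$ with $a'_{i_s}$ adds at most $3\eta$ to this probability.
\end{proof}

\subsection{Proof in the General Case}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $L=\log^{(2t)}(\log\log N-v)$. We may assume that $\IC(\cA)\le L$. We may also assume that $\cA$ ignores the order of its examples. Indeed, shuffling the sample preserves the hypotheses of the theorem, and by data processing it does not increase the information.

Fix $0<\eta<1/(4k)$, and put $M=\lceil8/\eta\rceil$ and $X=\{1,\dots,N-1\}$. Call $(0,0)$ the \emph{dummy} example.

\emph{The channels.} For every $s$ with $k\le s\le\min\{m,M\}$, and every $\sigma\in\{0,1\}^s$ whose last $k$ entries include exactly $t+1$ ones, we define a channel $B_\sigma$ with side vector $\sigma$. Call $x\in X^s$ \emph{legal} if its entries are distinct and the examples $(x_l,\sigma_l)$ form a realizable sample. On a legal input, $B_\sigma$ runs $\cA$ on these examples together with $m-s$ dummies, and restricts the output to $X$. On any other input it returns the restriction $h_0$ of a fixed member of the range of $\cA$.

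Each $B_\sigma$ is $(k,0)$-splitting. For any nest and any increasing $\mathbf i$, the input of $B_\sigma[\mathbf i]$ is legal. A hypothesis that is constant on its last $k$ points makes at least $t+1$ mistakes. These points all have level at least $i_{s-k+1}$, so $W(B_\sigma[\mathbf i])\ge i_{s-k+1}$.

\emph{The channels are bounded.} Fix all inputs except the $l$-th, and let $Y$ be the set of values of that input for which $x$ is legal. If $Y$ is empty there is nothing to prove. Otherwise, one threshold realizes the dummy, the fixed examples and all of $\{(y,\sigma_l):y\in Y\}$. Namely, if $\sigma_l=1$ take the smallest cut consistent with the dummy and the fixed examples, and if $\sigma_l=0$ take the largest.

Let $\nu$ be a distribution on $Y$. Give mass $1/m$ to each fixed example, mass $\nu(y)/m$ to $(y,\sigma_l)$, and the remaining mass to the dummy. Consider the event that a sample of size $m$ contains each fixed example exactly once and exactly one point of $Y$. Its probability is
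\[
\frac{m!}{(m-s)!}\,m^{-s}\Big(1-\frac sm\Big)^{m-s}=\prod_{j=m-s}^{m-1}\Big(\frac j{j+1}\Big)^j\ge e^{-M},
\]
with the convention $0^0=1$. By \eqref{eq:event}, the mutual information between $y\sim\nu$ and the output of $B_\sigma$ is at most $e^ML$. Since $\nu$ is arbitrary, Lemma~\ref{lem:cap} gives one distribution $Q$ for all legal inputs. Averaging $Q$ with the point mass at $h_0$ shows that $B_\sigma$ is $K$-bounded with $K=e^ML+1$.

Lemma~\ref{lem:decode} now applies with $q=k$, $\delta=0$ and $\Gamma=2e^M$. It gives a nest with $\log r\ge(1-o(1))L$, and a function $\phi$.

\emph{The hard distribution.} Let $\theta=1$ if $m\le M$, and $\theta=M/(2m)$ otherwise. Let $\cD$ give mass $1-\theta$ to the dummy, and spread mass $\theta$ uniformly over the $2r$ examples $(a_i,0)$ and $(b_i,1)$. This distribution is realizable. Draw $S\sim\cD^m$, and let $s$ be the number of examples in $S$ other than the dummy. Then $k\le s\le M$ with probability at least $1-\eta$. This is immediate for $m\le M$. For $m>M$, we have $k\le M/4$, and Chebyshev's inequality gives $\Pr[|s-M/2|>M/4]\le8/M$.

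Let $E$ be the event that $k\le s\le M$, that the $s$ levels are distinct, and that the $k$ examples of largest level include $t+1$ of each label. The labels are fair bits, independent of the levels, so
\[
\Pr[E]\ge(1-\eta)(1-M^2/r)\,c_t .
\]
On $E$, let $U$ be the $k$-th largest level. Given $E$ and $s$, the levels form a uniformly random $s$-subset of $[r]$. Hence $\Pr[U=j\mid E]\le M/r$ for every $j$. For every sample in $E$, the restriction of $\cA(S)$ to $X$ is distributed as some $B_\sigma[\mathbf i]$ with $i_{s-k+1}=U$. So $\phi$ recovers $U$ from it with probability at least $1-4k\eta$. By \eqref{eq:event} and \eqref{eq:fano},
\[
I(S;\cA(S))\ge\Pr[E]\Big((1-4k\eta)\log\frac rM-1\Big)\ge\big((1-\eta)(1-4k\eta)\,c_t-o(1)\big)L .
\]
The term $o(1)$ does not depend on $m$ or $\cA$, and $\eta$ can be arbitrarily small.
\end{proof}

\subsection{Classes that Contain Thresholds}

Following \citet{NSY}, the \emph{information complexity} of a class $\cH$ on a finite domain is $\IC(\cH)=\sup_m\inf_\cA\IC(\cA)$. The infimum is over proper and consistent learners for $\cH$ with sample size $m$.

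\begin{corollary}\label{cor:all}
Suppose that the restriction of $\cH$ to some $N$ points, suitably ordered, contains $\cT_N$. Then $\IC(\cH)\ge(\frac18-o(1))\log\log N$.
\end{corollary}

\begin{proof}
Let $v$ be the VC dimension of $\cH$. If $v\le\frac34\log\log N$, restrict the inputs and outputs of the learner to the $N$ points, and apply Theorem~\ref{thm:lower} with $t=0$ and $m=2$.

Otherwise take $m=v$. Draw $x_1,\dots,x_v$ independently and uniformly from a shattered set of size $v$, and label them by a uniformly random labeling $f$ of that set. Let $h$ be the output of a consistent learner, and let $\epsilon$ be the fraction of the shattered set on which $h\ne f$. A point that is not in the sample is mislabeled with probability $\frac12$, so $\E\epsilon\ge\frac12(1-1/v)^v\ge\frac18$. Given $h$ and $f$, each $x_l$ lies in a known set of size $(1-\epsilon)v$. By independence,
\[
I(S;h\mid f)\ge\sum_{l=1}^vI(x_l;h\mid f)\ge v\,\E\log\frac1{1-\epsilon}\ge\frac{v\log e}8\ge\frac v6\ge\frac{\log\log N}8 .
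\]
Some $f$ attains this average.
\end{proof}

\section{The Lower Bound is Sharp}

\begin{theorem}\label{thm:upper}
Fix $t\ge0$. For every sufficiently large $N$ and every $m\ge2t+2$, there is a deterministic, proper, $t$-consistent learner $\cA$ for $\cT_N$ with
\[
\IC(\cA)\le c_t\log^{(2t+2)}N+\log^{(2t+3)}N+O_t(1).
\]
\end{theorem}

We first show that any $q$ points that are not all equal can be split by a cut that costs about $\log^{(q)}N$ bits. Splitting the $k$ examples around the change of label always gives at most $t$ mistakes. We then show that, with probability at least $1-c_t$, a much cheaper cut computed from $k+1$ examples does so too.

\subsection{Candidate Cuts}\label{sec:cuts}

Let $N\ge2$ and $n=\lceil\log N\rceil$, and view points as $n$-bit strings. Let $\lcp(x,y)\in\cX_{n+1}$ be the length of the longest common prefix of $x$ and $y$. A \emph{dyadic interval} of depth $\lambda$ is the set $\{\alpha,\dots,\beta-1\}$ of all strings with a given prefix of length $\lambda$. Its \emph{endpoints} are the cuts $\alpha$ and $\min\{\beta,N\}$. If $\lambda<n$, it is the union of two dyadic intervals of depth $\lambda+1$, called its left and right \emph{halves}.

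\begin{definition}[Candidate cuts]
For a multiset $x$ of $q$ points of $\cX_N$, define $\cC_N(x)$ recursively. If $x$ has a single entry $y$, then $\cC_N(x)=\{y,y+1\}$.

If $q\ge2$, let $y\le y'$ be two entries that maximize $\ell^*=\lcp(y,y')$, taking the leftmost such pair. Let $x'$ be the multiset of the $q-1$ numbers $\lcp(y,x_i)$, where $x_i$ ranges over the entries left after one copy of $y$ is removed. Then $\cC_N(x)$ consists of the endpoints of all dyadic intervals that contain $y$ or $y'$ and whose depth $\lambda$ satisfies
\[
\lambda\in\cC_{n+1}(x')\qquad\text{and}\qquad\lambda\le\min\{\ell^*+1,n\}.
\]
\end{definition}

\begin{lemma}\label{lem:split}
If all entries of $x$ equal $y$, then $y,y+1\in\cC_N(x)$. Otherwise, some $c\in\cC_N(x)$ satisfies $\min x<c\le\max x$. In this case, let $J$ be the smallest dyadic interval containing $x$.
\begin{enumerate}
\item[(i)] If the right half of $J$ contains at least two entries, then $c$ can be chosen to be at most the second largest entry.
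\item[(ii)] If the left half of $J$ contains at least two entries, then $c$ can be chosen to exceed the second smallest entry.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $q$, the case $q=1$ being the definition. If all entries equal $y$, then all entries of $x'$ equal $n$. So the depth $\lambda=n$ is used, and it gives the cuts $y$ and $y+1$.

Otherwise $J$ has depth $\ell=\min x'<n$. There is $\lambda\in\cC_{n+1}(x')$ with $\ell<\lambda\le\min\{\ell^*+1,n\}$. Indeed, by induction we may take $\lambda=\ell+1$ if $x'$ is constant, and $\ell<\lambda\le\ell^*$ if it is not.

Let $\mu$ be the first point of the right half of $J$, so that $\min x<\mu\le\max x$. For $z\in\{y,y'\}$, the dyadic interval of depth $\lambda$ containing $z$ lies inside one half of $J$. If $z<\mu$, its right endpoint $c$ satisfies $z<c\le\mu$. If $z\ge\mu$, its left endpoint $c$ satisfies $\mu\le c\le z$. In both cases
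\[
\min x\le\min\{z,\mu-1\}<c\le\max\{z,\mu\}\le\max x .
\]
Taking $z=y$ gives (i), and taking $z=y'$ gives (ii).
\end{proof}

\subsection{Candidate Cuts are Predictable}

Put $N_0=N$ and $N_{j+1}=\lceil\log N_j\rceil+1$. For fixed $q$ and large $N$, we have $\log(N_{q-1}+1)=\log^{(q)}N+O(1)$.

\begin{lemma}\label{lem:list}
For every $q$ there is $\gamma_q$ with the following property. For every $N\ge2$, every distribution $P$ on $\cX_N$ and every $0<\delta\le\frac12$, there is a set $V$ of at most $(N_{q-1}+1)\delta^{-\gamma_q}$ cuts such that
\[
\Pr_{x\sim P^q}\big[\cC_N(x)\not\subseteq V\big]\le\delta .
\]
\end{lemma}

\begin{proof}
For $q=1$ take all $N+1$ cuts. Let $q\ge2$, and put $\beta=\delta/q^2$ and $\delta'=\delta\beta/(2q)$. Call a dyadic interval \emph{heavy} if its mass is at least $\beta$, and \emph{light} otherwise. The minimal heavy intervals are disjoint, so some set $Z\subseteq\cX_N$ of at most $1/\beta$ points meets every heavy interval.

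Two independent points lie in a common light interval with probability at most $\beta$, because the second must fall in the largest light interval containing the first. Thus, except with probability $\delta/2$, the smallest dyadic interval $J^*$ containing the pair $y,y'$ is heavy. Suppose it is, and let $z\in Z\cap J^*$.

We claim that $x'$ is obtained from the multiset $\{\lcp(z,x_i)\}_{i\le q}$ by deleting one entry. If $y=y'$, then $z=y$ and this is clear. Otherwise $J^*$ contains no third entry, since two of three entries would share a half, contrary to the choice of the pair. So $\lcp(z,x_i)=\lcp(y,x_i)$ for all entries other than $y$ and $y'$. One of $y,y'$ lies in the half of $J^*$ that does not contain $z$, and it contributes $\ell^*$. Deleting the contribution of the other proves the claim.

For each $z\in Z$, apply the induction hypothesis, with error $\delta'$, to the law of $\lcp(z,x_1)$ on $\cX_{n+1}$. Let $V_z$ be the resulting set. For fixed $z$ and a fixed deleted index, the remaining $q-1$ numbers are independent with this law. A union bound over both choices shows that, except with probability $\delta/2+q\delta'/\beta=\delta$, some $z\in Z\cap J^*$ satisfies $\cC_{n+1}(x')\subseteq V_z$.

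In that case, each interval used in $\cC_N(x)$ has a depth $\lambda\in V_z$. Since $\lambda\le\ell^*+1$, it is either the interval of depth zero or a half of the interval of depth $\lambda-1$ containing $z$. Each pair $(z,\lambda)$ therefore accounts for at most three cuts. Let $V$ consist of all these cuts. Then
\[
|V|\le\frac3\beta\,(N_{q-1}+1)\,(\delta')^{-\gamma_{q-1}},
\]
which has the required form because $\delta\le\frac12$.
\end{proof}

The learner will choose its $q$ points from a sample of size $m$. The next lemma shows that this choice introduces no dependence on $m$. List the negative points of the sample as $x_1^-\ge x_2^-\ge\cdots$ and the positive points as $x_1^+\le x_2^+\le\cdots$, with multiplicity. Call $x_i^-$ and $x_i^+$ \emph{central} if $i\le t+2$.

\begin{lemma}\label{lem:central}
Let $\cD$ be realizable, let $S\sim\cD^m$, and let $1\le q\le k+1$. For every integer $j\ge1$ there is a set $V_{q,j}$ of cuts with
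\[
\log|V_{q,j}|\le\log^{(q)}N+O_t(j)
\]
that, with probability at least $1-2^{-j}$, contains $\cC_N(x)$ for every choice $x$ of $q$ central points.
\end{lemma}

\begin{proof}
Generate the points as $F(U_1),\dots,F(U_m)$, where the $U_i$ are independent and uniform on $[0,1]$, and $F$ is the nondecreasing quantile function of the marginal of $\cD$. If $p$ is the mass of the negative examples, then almost surely example $i$ is negative exactly when $U_i\le p$. We may take the central points to come from the $t+2$ values $U_i$ closest to $p$ on each side.

Put $\delta=2^{-j}$, $\tau=16k/\delta$ and $R=[p-\tau/m,\,p+\tau/m]\cap[0,1]$. If $p\le\tau/m$, all negative examples come from $R$. Otherwise, the number of negative examples that come from $R$ is binomial with mean $\tau$. By Chebyshev's inequality it is less than $t+2$ with probability at most $4/\tau$. The same holds for positive examples. So all central points come from $R$, except with probability $8/\tau\le\delta/2$.

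Let $V_{q,j}$ be given by Lemma~\ref{lem:list} for the law of $F(U_1)$ conditioned on $U_1\in R$, with error $\delta'=\delta/(2(2\tau)^q)$. Fix $q$ indices. The probability that they all come from $R$ and have a candidate cut outside $V_{q,j}$ is at most $(2\tau/m)^q\delta'$. Summing over at most $m^q$ choices of indices gives at most $\delta/2$.
\end{proof}

\subsection{The Learner}

Call a cut $c$ \emph{valid} if $x_{t+1}^-<c\le x_{t+1}^+$. A threshold errs on examples of only one label, so a valid cut makes at most $t$ mistakes. Let $T$ be the multiset $\{x_i^-,x_i^+:i\le t+1\}$. The learner stops at the first of the following steps that applies.

\begin{enumerate}
\item If some label appears at most $t$ times, output the constant function with the other label.
\item If $\cC_N(T\cup\{x_{t+2}^-\})$ or $\cC_N(T\cup\{x_{t+2}^+\})$ contains a valid cut, output the smallest such cut. A set is skipped if its extra point does not exist.
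\item Output the smallest valid cut in $\cC_N(T)$.
\end{enumerate}

The cut in Step 3 exists by Lemma~\ref{lem:split}. The learner is deterministic, proper and $t$-consistent.

\begin{claim}\label{clm:three}
For every realizable distribution, Step 3 is reached with probability at most $c_t$.
\end{claim}

\begin{proof}
Let $f_z$ realize the distribution. We may assume that $0<z<N$, since otherwise Step 1 always applies. Put $\ell(x)=\lcp(x,z)$. On each side of $z$, this function does not increase as $x$ moves away from $z$. Moreover, $\ell(x)$ determines the label of $x$. Indeed, if $\ell(x)=n$ then $x=z$, and otherwise $x<z$ exactly when the next bit of $z$ is $1$.

Give each example the score $\ell(x)+\xi$, where the variables $\xi$ are independent and uniform on $[0,1)$. Consider the $k$ examples of highest score. Conditioned on the next highest score (or unconditionally, if $m=k$), they are distributed, up to order, as independent draws from one distribution. Hence the probability that they include $t+1$ of each label is at most
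\[
\max_{0\le p\le1}\binom{k}{t+1}\big(p(1-p)\big)^{t+1}=c_t .
\]

It remains to show that Step 3 is not reached in any other case. Suppose that Step 1 does not apply, and that at least $t+2$ of these $k$ examples are positive. Then at most $t$ of them are negative, so $\ell(x_{t+2}^+)\ge\ell(x_{t+1}^-)$. The inequality is strict, because the labels differ. Consider the dyadic interval of depth $\ell(x_{t+1}^-)$ that contains $z$. Its left half contains $x_{t+1}^-$, and its right half contains $x_{t+1}^+$ and $x_{t+2}^+$. It is therefore the smallest dyadic interval containing $T\cup\{x_{t+2}^+\}$, and Lemma~\ref{lem:split}(i) supplies a valid cut in Step 2. If instead at least $t+2$ of the $k$ examples are negative, the same argument applies with Lemma~\ref{lem:split}(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a realizable distribution. Let $q$ be $0$, $k+1$ or $k$, according to whether the learner stops at Step 1, 2 or 3. Put $V_{0,j}=\{0,N\}$, and let $j^*$ be the least $j\ge1$ such that the output cut lies in $V_{q,j}$. By Lemma~\ref{lem:central}, $\Pr[j^*>j]\le2^{1-j}$. So both $\E j^*$ and $H(q,j^*)$ are $O(1)$. Using Claim~\ref{clm:three},
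\begin{align*}
I(S;\cA(S))=H(\cA(S))&\le H(q,j^*)+\E\log|V_{q,j^*}|\\
&\le\Pr[q=k]\log^{(k)}N+\log^{(k+1)}N+O_t(1)\\
&\le c_t\log^{(k)}N+\log^{(k+1)}N+O_t(1).\qedhere
\end{align*}
\end{proof}

\section{Trading VC Dimension for Information}

For consistent learners, the dependence on $v$ in Theorem~\ref{thm:lower} is also sharp.

\begin{theorem}\label{thm:tradeoff}
For every sufficiently large $N$, every $m\ge2$ and every integer $1\le v\le\log\log N$, there is a consistent learner $\cA$ for $\cT_N$ whose range has VC dimension at most $v$ and which satisfies
\[
\IC(\cA)\le\tfrac12(\log\log N-v)+O(\log\log\log N).
\]
\end{theorem}

When $t=0$, Step 3 reveals the first bit in which $x_1^-$ and $x_1^+$ differ. The new learner reveals only a block of bits that contains this bit. It then separates the two points by a random function of that block.

\begin{proof}
Let $w=\lfloor2^v/(66(v+1)^2)\rfloor$. If $w=0$, then $v=O(1)$ and Theorem~\ref{thm:upper} suffices. Otherwise, divide the $n$ bits into $\lceil n/w\rceil$ consecutive blocks of length $w$, padding the last with zeros.

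Fix a list of $64w$ functions $g:\{0,1\}^w\to\{0,1\}$ such that, for all $\alpha\ne\beta$, at least $8w$ members satisfy $g(\alpha)=0$ and $g(\beta)=1$. Such a list exists: by Hoeffding's inequality, a uniformly random list fails with probability at most $4^we^{-2w}<1$.

\emph{The learner.} Run Steps 1 and 2 with $t=0$, and suppose that neither applies. Write $x=x_1^-$ and $y=x_1^+$, and let $J^*$ be the smallest dyadic interval containing both. Then $J^*$ contains no other example. Otherwise it would contain $x_2^-$ or $x_2^+$, and Lemma~\ref{lem:split} would give a valid cut in Step 2.

If $m=2$, let $J$ be the whole domain. If $m>2$, let $u$ be whichever of $x_2^-,x_2^+$ exists and has the longer common prefix with $x$. By Lemma~\ref{lem:split}, the set $\cC_{n+1}(\{\lcp(x,u),\lcp(x,y)\})$ contains a depth $\lambda$ with $\lcp(x,u)<\lambda\le\lcp(x,y)$. Take the least such $\lambda$, and let $J$ be the dyadic interval of depth $\lambda$ that contains $x$. It contains $x$ and $y$ and no other example, and its endpoints belong to $\cC_N(\{x,y,u\})$.

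Let $i$ be the first block in which $x$ and $y$ differ. Let $J'$ be the interval of points of $J$ that agree with $x$ on the first $i-1$ blocks. Choose $g$ uniformly among the members of the list that map the $i$-th block of $x$ to $0$ and that of $y$ to $1$. Output the hypothesis that is $0$ to the left of $J'$, is $1$ to the right of $J'$, and labels each point of $J'$ by applying $g$ to its $i$-th block. This hypothesis is consistent with the sample.

\emph{The VC dimension.} Let $Y$ be a set of $v+1$ points. Thresholds induce $v+2$ patterns on $Y$. A new hypothesis induces one of these patterns unless two points of $J'\cap Y$ differ in block $i$. In that case $i$ is the first block on which the points of $J'\cap Y$ do not all agree, so the pattern is determined by $J'\cap Y$ and $g$. The number of patterns is thus at most
\[
v+2+64w(v+1)^2\le66w(v+1)^2\le2^v ,
\]
and $Y$ is not shattered.

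\emph{The information.} Fix a distribution realized by $f_z$. Let $\Xi$ record the step at which the learner stops, together with the output cut (in Steps 1 and 2) or with $i$ and the endpoints of $J$ (in the new step). Then $\Xi$ is a function of $S$. In the new step $x<z\le y$, so $x$ and $z$ agree on the first $i-1$ blocks. Hence, for this fixed distribution, $\Xi$ and $g$ determine the output.

Regard $g$ as an index in the list, and let it be uniform when it is not used. Given $S$, it is uniform on at least an eighth of the list. Therefore
\[
I(S;\cA(S))\le H(\Xi)+I(S;g\mid\Xi)\le H(\Xi)+3 .
\]
Each cut recorded in $\Xi$ is $0$, $N$, or a candidate cut of three central points. As in the proof of Theorem~\ref{thm:upper}, Lemma~\ref{lem:central} bounds the entropy of each by $\log^{(3)}N+O(1)$. By Claim~\ref{clm:three}, the index $i$ is recorded with probability at most $\frac12$. Thus
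\[
H(\Xi)\le\tfrac12\log\lceil n/w\rceil+2\log^{(3)}N+O(1).
\]
Finally, $\log\lceil n/w\rceil\le\log\log N-v+O(\log(v+1))$, and $v\le\log\log N$.
\end{proof}

\end{document}
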